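# OPTIMISTIC ACCELERATION FROM LOGARITHMICALLY MANY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic algorithms guess the next gradient from a few past gradients and step along the guess. We ask how much speed the guess can provide without a momentum vector, on smooth convex functions. We construct a predictor that stores $O(\log T)$ unmodified gradients and gives error $O(T^{-2+\delta})$ after $T$ gradient evaluations, for any fixed $\delta>0$. With $O(T^{\delta})$ stored gradients it attains the optimal rate $O(T^{-2})$. The learning rate is constant, and the guess is linear with nonnegative weights fixed in advance. Conversely, in the same class of algorithms, no predictor that stores $o(\log T)$ gradients improves the exponent of gradient descent, even if it is nonlinear. The construction also shows that gradient descent reaches the optimal rate, up to logarithmic factors, if each step may follow one old gradient instead of the current one.

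## 1 INTRODUCTION

Most learning models are trained by gradient methods, and the popular ones, such as ADAM (Kingma & Ba (2015)) and AMSGRAD (Reddi et al. (2018)), keep a momentum vector that summarizes all past gradients. For smooth convex functions the benefit of such a summary is well understood. It improves the error after $T$ gradient evaluations from $O(1/T)$ to $O(1/T^2)$ (Nesterov (1983)), which is optimal in high dimension (Nemirovski & Yudin (1983)).

OPTIMISTIC ONLINE LEARNING (Chiang et al. (2012); Rakhlin & Sridharan (2013)) suggests another source of speed, namely a guess of the next gradient. The paper *Optimistic Acceleration for Optimization* (Anonymous) forms the guess by applying the extrapolation method RMPE (Scieur et al. (2016)) to the last few gradients. Its analysis is conditional on the guess being good, it chooses the number of stored gradients empirically, and it leaves better predictors to future work. This raises two questions. Can a guess built from a few past gradients cause acceleration by itself? If so, how many gradients does it take?

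Earlier results do not answer them. The known $O(1/T^2)$ rates for optimistic algorithms (Wang & Abernethy (2018); Cutkosky (2019)) evaluate gradients at a running average of all iterates, which acts as momentum. Without a running sum, the benchmark is gradient descent with silver stepsizes, whose rate is $T^{-\log_2(1+\sqrt2)}\approx T^{-1.27}$ (Altschuler & Parrilo (2025)). That exponent is optimal for predetermined stepsizes (Ye & Liu (2026)), including negative ones (Jeong & Hong (2026)), although adaptive stepsizes can improve it slightly (arXiv:2612.38130).

In this paper we answer both questions for optimistic algorithms with a constant learning rate.

- Storing $O(\log T)$ gradients gives the rate $T^{-2+\delta}$, and storing $O(T^\delta)$ gives $T^{-2}$ (Theorem 1).
- Storing $k$ gradients improves on $1/T$ by at most a factor $2^{O(k)}$, whatever the predictor (Theorem 2). Hence $\Theta(\log T)$ gradients are necessary and sufficient for each rate $T^{-a}$ with $1<a<2$.
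- Gradient descent with predetermined stepsizes and predetermined delays has error $\mathrm{polylog}(T)/T^2$ (Theorem 3).

The results concern exact gradients of convex functions. Our constants are large, and we make no claim about practical performance.

## 2 PRELIMINARIES

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. It has a minimizer $w^*$ within distance $R$ of the starting point, and $f^*:=f(w^*)$. Every convex $\mu$-smooth function $\psi$ satisfies (Nesterov (2004), Theorem 2.1.5)

$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\frac1{2\mu}\|\nabla\psi(x)-\nabla\psi(y)\|^2. \tag{1}$$

### 2.1 BRIEF REVIEW OF OPTIMISTIC UPDATES

An optimistic algorithm keeps a base point $z$ and evaluates the gradient at $z-\eta m$, where $m$ is its guess. Algorithm 1 describes the class we study. Apart from $z$, the only vectors carried between steps are $k$ gradients, kept exactly as they were received.

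**Algorithm 1** OPTIMISTIC SCHEME WITH $k$ STORED GRADIENTS

1. Required: learning rate $\eta>0$, integers $n,N\ge1$, and maps $\Psi_1,\dots,\Psi_n:(\mathbb R^d)^k\to\mathbb R^d$.
2. Init: $z_1$, and a buffer of $k$ zero vectors.
3. **for** $t=1$ to $N$ **do**
4. &emsp;**for** $i=1$ to $n$ **do**
5. &emsp;&emsp;Set $m=\Psi_i(\text{buffer})$, $w=z_t-\eta m$, and $g=\nabla f(w)$.
6. &emsp;&emsp;Refill the buffer with $k$ vectors selected from the buffer and $g$.
7. &emsp;**end for**
8. &emsp;Set $w_t=w$ and $z_{t+1}=z_t-\eta g$.
9. **end for**
10. Output: $w_N$.

The scheme uses $nN$ gradient evaluations. The maps $\Psi_i$ and the selection rule on line 6 are arbitrary. With $n=1$ and $\Psi_1$ given by RMPE, we obtain the algorithm of Anonymous with a constant learning rate and with momentum and coordinate scaling switched off. Their $w_{t-1/2}$ is our $z_t$. The case $n=2$ contains the extragradient method.

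### 2.2 BRIEF REVIEW OF THE PROXIMAL STEP

A guess is perfect if $m=\nabla f(z-\eta m)$, in which case the optimistic step is a proximal step. This view of optimism is taken by Mokhtari et al. (2020).

Replacing $f$ by $f/L$, we set $L=1$ in the construction and its analysis. For a *scale* $\ell>1$, define the Moreau envelope

$$E_\ell(z):=\min_w\Big\{f(w)+\frac{\|w-z\|^2}{2(\ell-1)}\Big\},$$

and let $E_1:=f$. The following facts are standard (Bauschke & Combettes (2017)). The function $E_\ell$ is convex and differentiable, with the same minimum and minimizers as $f$. Write $p_\ell:=\nabla E_\ell$. The map $w\mapsto\hat z=w+(\ell-1)\nabla f(w)$ is a bijection, and

$$p_\ell(\hat z)=\nabla f(w),\qquad E_\ell(\hat z)=f(w)+\frac{\ell-1}2\|\nabla f(w)\|^2. \tag{2}$$

Thus $p_\ell(z)$ is the perfect guess at $z$ for $\eta=\ell-1$. Adding (1) for $f$ to its reversed version and using (2) gives

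$$\langle p_\ell(z)-p_\ell(z'),z-z'\rangle\ge\ell\,\|p_\ell(z)-p_\ell(z')\|^2. \tag{3}$$

In particular, $E_\ell$ is $(1/\ell)$-smooth. Equation (2) also relates different scales:

$$p=p_\ell(z)\quad\Longrightarrow\quad p=p_{\ell'}\big(z-(\ell-\ell')p\big)\qquad(1\le\ell'\le\ell). \tag{4}$$

## 3 RECURSIVE-OPTIMISTIC-GD

Our predictor repeatedly replaces many stored gradients by a single new one. The following guarantee makes this possible.

**Definition 1.** A *predictor at scale* $\ell$ receives a point $z$ and a guess $m$, evaluates some gradients, and returns the last one, $g=\nabla f(w)$. For all $f$, $z$ and $m$, the point $\hat z:=w+(\ell-1)g$ must satisfy

$$\|\hat z-z\|\le\frac\ell6\,\|m-p_\ell(z)\|. \tag{5}$$

By (2), $g=p_\ell(\hat z)$. Hence (3), (5) and the triangle inequality give

$$\|g-p_\ell(z)\|\le\frac16\|m-p_\ell(z)\|,\qquad\|\hat z-z\|\le\frac\ell5\|g-m\|. \tag{6}$$

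The procedure $P_0(z,m):=\nabla f(z)$ is a predictor at scale $1$. Algorithm 2 turns a predictor at scale $\ell$ into one at scale $4^S\ell$. We write $A_i:=i(i+1)/2$.

**Algorithm 2** LIFT$(P,S)$

1. Required: a predictor $P$ at scale $\ell$ and an integer $S\ge0$.
2. Input: $z$ and $m$.
3. **for** $s=S$ down to $1$ **do**
4. &emsp;Set $\mu=4^s-1$, $M=128\cdot2^s$, and $g_0=m$.
5. &emsp;**for** $i=1$ to $M$ **do**
6. &emsp;&emsp;$u_i=\big(16\mu m+\sum_{j<i}jg_j+ig_{i-1}\big)/(16\mu+A_i)$.
7. &emsp;&emsp;$y_i=\sum_{j\le i}ju_j/A_i$.
8. &emsp;&emsp;$g_i=P(z-\mu\ell y_i,\ g_{i-1})$.
9. &emsp;**end for**
10. &emsp;$v=\big(16\mu m+\sum_{j\le M}jg_j\big)/(16\mu+A_M)$.
11. &emsp;Replace $(z,m)$ by $(z-3\cdot4^{s-1}\ell v,\ v)$.
12. **end for**
13. Output: $P(z,m)$.

Fix $q=2^S\ge2$ and $J\ge1$, and let $P_j:=\text{LIFT}(P_{j-1},S)$ for $j=1,\dots,J$. RECURSIVE-OPTIMISTIC-GD is the iteration

$$z_{t+1}=z_t-\eta P_J(z_t,0),\qquad\eta=q^{2J}-1. \tag{7}$$

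The construction draws on three known ideas.

- OPTIMISTIC-FTRL with iterate averaging, as in Wang & Abernethy (2018) and Cutkosky (2019). (lines 6–7)
- Acceleration over proximal steps solved to a relative error, as in Monteiro & Svaiter (2013) and Lin et al. (2018). (line 8)
- Recursive regularization, used by Allen-Zhu (2018) and Lan et al. (2023) to make gradients small. (line 11)

What is new is that guarantee (5) reproduces itself. When a call ends, everything it computed except its last gradient can be discarded. The scale therefore multiplies from level to level, while the storage only adds.

### 3.1 THEORETICAL ANALYSIS OF RECURSIVE-OPTIMISTIC-GD

We first study one stage of LIFT. By (6), the error of the call on line 8 is proportional to $\|g_i-g_{i-1}\|$. Smoothness supplies a negative term in the same quantity, so these errors do not accumulate. The proof is in Appendix A.

**Lemma 1.** *Suppose stage $s$ of Algorithm 2 begins with $(z,m)$, and let $p=p_{4^s\ell}(z)$. The vector on line 10 satisfies $\|v-p\|\le\|m-p\|/22$.*

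The vector $v$ is accurate, but it combines many gradients. The remaining stages convert it into a single gradient.

Call a predictor at scale $\ell$ *$(n,k)$-regular* if it makes a fixed number of evaluations, at most $n$, and stores at most $k$ gradients at a time, and if each query has the form $z-(\ell-1)m'$ with $m'$ a convex combination of the input guess and the stored gradients. The weights and the storage schedule must be fixed in advance. The predictor $P_0$ is $(1,0)$-regular. Appendix B proves the next lemma.

**Lemma 2.** *Let $b=256\cdot2^S$. If $P$ is an $(n,k)$-regular predictor at scale $\ell$, then* LIFT$(P,S)$ *is a $(bn,k+b)$-regular predictor at scale $4^S\ell$.*

It remains to bound the outer iteration, which is done in Appendix C.

**Lemma 3.** *Let $P$ be a predictor at scale $\ell=\eta+1>1$, and let $z_{t+1}=z_t-\eta P(z_t,0)$. The last point $w_t$ queried in round $t$ satisfies $f(w_t)-f^*\le3R^2/(\eta t)$.*

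These lemmas yield our main theorem. The proof is in Appendix D.

**Theorem 1.** *Let $q\ge2$ be a power of two, $J\ge1$, and $T\ge(256q)^J$.* RECURSIVE-OPTIMISTIC-GD *is an instance of Algorithm 1 with $\eta=(q^{2J}-1)/L$ and $k\le256qJ$. Its guesses combine the stored gradients with predetermined nonnegative weights of sum at most one. With $N=\lfloor T/(256q)^J\rfloor$, it uses at most $T$ evaluations, and*

$$f(w_N)-f^*\le8\Big(\frac{256}q\Big)^J\frac{LR^2}T. \tag{8}$$

*In particular:*

*(a) For each fixed $\delta>0$, the error can be made $O(LR^2/T^{2-\delta})$ with $k=O(\log T)$.*

*(b) For each fixed $J$, the error can be made $O(LR^2/T^2)$ with $k\le JT^{1/J}$.*

For comparison, writing Nesterov's method directly in the form of Algorithm 1 requires storing on the order of $T$ gradients.

### 3.2 COMPARISON WITH PREDICTORS THAT STORE FEWER GRADIENTS

RMPE chooses its weights from the data, so one might hope that such a predictor needs far fewer gradients than ours. The next theorem rules this out. The proof is in Appendix E.

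**Theorem 2.** *Fix $d\ge1$, $L,R>0$, and any instance of Algorithm 1 with $k$ stored gradients and $T=nN$ evaluations. There is a convex $L$-smooth function, with a minimizer within distance $R$ of $z_1$, for which*

$$f(w_N)-f^*\ge\frac{LR^2}{1024\cdot27^k\,T}.$$

Let $\varepsilon(T,k)$ be the best dimension-free guarantee on $(f(w_N)-f^*)/(LR^2)$ among schemes with at most $T$ evaluations and $k$ stored gradients. The two theorems locate the transition from no acceleration to full acceleration (see Appendix D).

**Corollary 1.**

*(a) For $1\le k\le\log_2T$, we have $\varepsilon(T,k)=2^{-\Theta(k)}/T$ up to absolute constant factors.*

*(b) If $k=o(\log T)$, then $\varepsilon(T,k)=T^{-1+o(1)}$. If $k/\log T\to\infty$, then $\varepsilon(T,k)=T^{-2+o(1)}$.*

*(c) For each fixed $a\in(1,2)$, the least $k$ with $\varepsilon(T,k)\le T^{-a}$ is $\Theta(\log T)$.*

Other notions of limited memory allow auxiliary vectors or aggregates of the whole history (Vernimmen et al. (2026); Kuruzov et al. (2026)). In those models a constant number of vectors already accelerates. Our $k$ counts the past gradients that a predictor is allowed to read.

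## 4 EXTENSIONS AND FUTURE WORK

We have shown that gradient prediction can replace a momentum vector, and that logarithmically many gradients are necessary and sufficient for this in Algorithm 1. On strongly convex functions with condition number $\kappa\ge2$, the same scheme reaches error $\epsilon LR^2$ with $O(\kappa^{1/2+\delta}\log(1/\epsilon))$ evaluations and $O(\log\kappa)$ stored gradients (Appendix C).

The construction also applies when every step must follow a single past gradient. Appendix F proves the following.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $T\ge2$ there are real numbers $h_t$ and indices $\sigma(t)\le t$, depending only on $T$, such that the iteration*

$$x_{t+1}=x_t-\frac{h_t}L\nabla f(x_{\sigma(t)}),\qquad t=1,\dots,T,$$

*satisfies $f(x_{T+1})-f^*\le C(\log T)^{16}LR^2/T^2$ for every convex $L$-smooth $f$.*

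When $\sigma(t)=t$, every choice of real stepsizes has worst-case error $\Omega(LR^2T^{-\log_2(1+\sqrt2)})$ (Jeong & Hong (2026)). Planned delays thus raise the optimal exponent from about $1.27$ to $2$.

Three questions remain open. Theorem 2 assumes one learning rate, the same rules in every round, and a last-iterate output. We do not know whether varying learning rates allow $o(\log T)$ gradients to beat the silver exponent. Our buffer holds gradients of very different ages, and we do not know whether a short window of consecutive gradients could do as well. Finally, mini-batch noise is not covered by our analysis.

## REFERENCES

Anonymous. Optimistic acceleration for optimization. Manuscript under double-blind review.

Adaptive gradient descent breaks the silver rate. *arXiv:2612.38130*, 2026.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

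J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. *arXiv:1903.00974*, 2019.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. *arXiv:2611.30100*, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. *arXiv:2611.00727*, 2026.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

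H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: From theory to practice. *JMLR*, 2018.

A. Mokhtari, A. Ozdaglar, and S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. *AISTATS*, 2020.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

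S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. *NIPS*, 2016.

P. Vernimmen, F. Glineur, B. Goujaud, and A. Taylor. Limited-memory first-order methods: Identification, reconstruction, $H$-duality and application to optimized methods. *arXiv:2611.21611*, 2026.

J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. *arXiv:2609.09152*, 2026.

## A PROOF OF LEMMA 1

Let $D=\|m-p\|$ and $e_i=g_i-g_{i-1}$. Define $\Phi(y)=p_\ell(z-\mu\ell y)$. By (3) and (4), $\Phi$ is $\mu$-Lipschitz and $\Phi(p)=p$. By (2) and (6), for $i\ge1$ there is a vector $r_i$ with

$$g_i=\Phi(y_i+r_i),\qquad\|r_i\|\le\frac{\|e_i\|}{5\mu}. \tag{9}$$

Since $y_1=u_1=m$ and $\mu\ge3$, the first inequality of (6) gives

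$$\|e_1\|\le\tfrac76\|m-\Phi(m)\|\le\tfrac76(1+\mu)D\le\tfrac{14}9\mu D. \tag{10}$$

Put $B_i=16\mu+A_i$ and $v_i=(16\mu m+\sum_{j\le i}jg_j)/B_i$, so that $v_0=m$ and $v_M=v$. The weights defining $u_i,y_i,v_i$ sum to one. We may therefore subtract $p$ from each of $m,g_i,u_i,y_i,v_i$ without changing these defining relations. We do so for the rest of the proof, keeping the same names.

Define

$$\psi(y)=\frac{E_\ell(z-\mu\ell(p+y))-E_\ell(z-\mu\ell p)}{\mu\ell}+\langle p,y\rangle.$$

This function is convex and $\mu$-smooth, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Equation (9) now reads $g_i=-\nabla\psi(y_i+r_i)$.

**The optimistic step.** We have $B_iv_i=B_iu_i+ie_i$ and $ig_{i-1}=B_iu_i-B_{i-1}v_{i-1}$. Therefore

$$\begin{aligned}
B_i\|v_i\|^2&=2B_{i-1}\langle v_{i-1},u_i\rangle-B_i\|u_i\|^2+2i\langle g_i,u_i\rangle+\frac{i^2}{B_i}\|e_i\|^2\\
&\le B_{i-1}\|v_{i-1}\|^2+2i\langle g_i,u_i\rangle+\frac{i^2}{16\mu}\|e_i\|^2,
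\end{aligned} \tag{11}$$

where the inequality uses $B_i\ge B_{i-1}\ge16\mu$.

**The averaging step.** Let $\varphi_i=\psi(y_i+r_i)+\langle g_i,r_i\rangle$. Convexity between $y_i+r_i$ and $0$ gives

$$\langle g_i,y_i\rangle\le-\varphi_i. \tag{12}$$

For $i\ge2$, apply (1) with $x=y_{i-1}+r_{i-1}$ and $y=y_i+r_i$, and then Young's inequality:

$$\begin{aligned}
\langle g_i,y_i-y_{i-1}\rangle&\le\varphi_{i-1}-\varphi_i+\langle e_i,r_{i-1}\rangle-\frac{\|e_i\|^2}{2\mu}\\
&\le\varphi_{i-1}-\varphi_i+\mu\|r_{i-1}\|^2-\frac{\|e_i\|^2}{4\mu}.
\end{aligned} \tag{13}$$

Applying (1) with $y=0$ also gives

$$\varphi_M\ge\frac{\|g_M\|^2}{2\mu}+\langle g_M,r_M\rangle\ge-\mu\|r_M\|^2.$$

Line 7 says that $iu_i=iy_i+A_{i-1}(y_i-y_{i-1})$, where the last term is absent for $i=1$. Multiply (12) by $i$ and (13) by $A_{i-1}$, and sum over $i$. The $\varphi_i$ telescope to $-A_M\varphi_M$. Using the bound on $\varphi_M$ and (9), we get

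$$\sum_{i=1}^Mi\langle g_i,u_i\rangle\le\sum_{i=1}^M\Big(\frac{A_i}{25}-\frac{A_{i-1}}4\Big)\frac{\|e_i\|^2}\mu. \tag{14}$$

**Combining the two.** Summing (11) and inserting (14) gives

$$B_M\|v_M\|^2\le16\mu D^2+\sum_{i=1}^M\Big(\frac{i^2}{16}+\frac{2A_i}{25}-\frac{A_{i-1}}2\Big)\frac{\|e_i\|^2}\mu.$$

For $i\ge2$ we have $i^2\le4A_{i-1}$ and $A_i\le3A_{i-1}$. The coefficient is then at most $(\frac14+\frac6{25}-\frac12)A_{i-1}<0$. For $i=1$ the coefficient is below $1/7$, so by (10) that term is at most $\mu D^2/2$. Since $B_M\ge M^2/2$ and $\mu\le4^s$,

$$\|v_M\|^2\le\frac{33\mu}{M^2}D^2\le\frac{33}{128^2}D^2\le\frac{D^2}{22^2}.\qquad\square$$

## B PROOF OF LEMMA 2

**Accuracy.** We prove (5) by induction on $S$. For $S=0$ the procedure is $P$.

Let $S\ge1$, $\Lambda=4^S\ell$, $p=p_\Lambda(z)$ and $D=\|m-p\|$. By Lemma 1, the first stage produces $v$ with $\|v-p\|\le D/22$. The rest of the procedure is LIFT$(P,S-1)$ on the input $(z',v)$, where $z'=z-\frac34\Lambda v$.

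Let $p'=p_{\Lambda/4}(z')$. By (4), $p=p_{\Lambda/4}(z-\frac34\Lambda p)$. Since $p_{\Lambda/4}$ is $(4/\Lambda)$-Lipschitz, $\|p'-p\|\le3\|v-p\|$. Hence

$$D':=\|v-p'\|\le\frac{4D}{22}.$$

By the induction hypothesis and (6), the output $g=\nabla f(w)$ satisfies

$$\Big\|w+\Big(\frac\Lambda4-1\Big)g-z'\Big\|\le\frac\Lambda{24}D',\qquad\|g-v\|\le\frac76D'.$$

Now write

$$w+(\Lambda-1)g-z=\Big[w+\Big(\frac\Lambda4-1\Big)g-z'\Big]+\frac{3\Lambda}4(g-v).$$

The norm of this vector is at most $\frac{22}{24}\Lambda D'\le\Lambda D/6$, as required.

**Evaluations.** The number of calls to $P$ is $1+\sum_{s=1}^S128\cdot2^s\le b$.

**Storage and weights.** Keep the gradients returned by the completed calls to $P$, which takes at most $b$ slots. Give $k$ further slots to the call in progress. By lines 6, 7 and 10, each $u_i$, $y_i$ and $v$, and each guess passed to $P$, is a fixed convex combination of the input guess and the kept gradients. None of these vectors needs to be stored.

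In stage $s$, the point passed to $P$ is the input $z$ minus positive multiples of the earlier vectors $v$ and of $y_i$. The multiples sum to

$$\sum_{s'=s+1}^S3\cdot4^{s'-1}\ell+(4^s-1)\ell=(4^S-1)\ell.$$

The same total holds on line 13. Each query of $P$ subtracts a further $\ell-1$ times a convex combination of its own guess and its stored gradients. The total weight is thus $4^S\ell-1$, which proves regularity. $\square$

## C PROOF OF LEMMA 3

Let $p=p_\ell(z_t)$, $g=\nabla f(w_t)$, $\hat z=w_t+\eta g$ and $\Delta_t=E_\ell(z_t)-f^*$. The input guess is zero, so (5) and (6) give

$$\|g-p\|\le\frac{\|p\|}6,\qquad\|\hat z-z_t\|\le\min\Big\{\frac\ell6\|p\|,\ \frac\ell5\|g\|\Big\}.$$

By (3), $\langle g,\hat z-w^*\rangle\ge\ell\|g\|^2$. Hence $\langle g,z_t-w^*\rangle\ge\frac45\ell\|g\|^2\ge\frac\eta2\|g\|^2$, which implies $\|z_{t+1}-w^*\|\le\|z_t-w^*\|$. Thus every $z_t$ is within distance $R$ of $w^*$, and convexity gives $\Delta_t\le R\|p\|$.

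By smoothness of $E_\ell$ and $\eta\le\ell$,

$$\Delta_{t+1}\le\Delta_t-\frac\eta2\big(\|p\|^2-\|g-p\|^2\big)\le\Delta_t-\frac{35}{72}\eta\|p\|^2. \tag{15}$$

As long as the gaps are positive, it follows that $1/\Delta_{t+1}\ge1/\Delta_t+35\eta/(72R^2)$. Since $\Delta_1\le R^2/(2\ell)$, we obtain $\Delta_t\le72R^2/(35\eta t)$.

Finally, (1) gives $\ell\|p\|^2\le2\Delta_t$. By (2) and smoothness,

$$f(w_t)-f^*\le E_\ell(\hat z)-f^*\le\Delta_t+\Big(\frac16+\frac1{72}\Big)\ell\|p\|^2\le\frac{49}{36}\Delta_t\le\frac{3R^2}{\eta t}.\qquad\square$$

**The strongly convex case.** If $f$ is $(1/\kappa)$-strongly convex, then $E_\ell$ is $1/(\kappa+\eta)$-strongly convex. For $\eta\ge\kappa$ this gives $\|p\|^2\ge\Delta_t/\eta$, and (15) yields $\Delta_{t+1}\le\frac{37}{72}\Delta_t$. Fix $S\ge4/\delta$ and take the least $J$ with $q^{2J}-1\ge\kappa$. By Lemma 2, a round of (7) costs at most $(256q)^J=(q^{2J})^{1/2+4/S}=O(\kappa^{1/2+\delta})$ evaluations and stores $O(\log\kappa)$ gradients.

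## D PROOF OF THEOREM 1 AND COROLLARY 1

By Lemma 2, $P_J$ is a $((256q)^J,256qJ)$-regular predictor at scale $q^{2J}$. Its input guess in (7) is zero, so (7) is an instance of Algorithm 1 with the stated weights. Lemma 3 gives (8), because $\eta L\ge\frac34q^{2J}$ and $N\ge T/(2(256q)^J)$.

For (a), let $q=2^S$ with $S\ge8$, and take the largest $J$ with $(256q)^J\le T$. Then $(256q)^J>T/(256q)$ and $q/256=(256q)^{1-16/(S+8)}$. For $T\ge256q$, (8) becomes

$$f(w_N)-f^*\le2048\,q\,LR^2\,T^{-2+16/(S+8)},\qquad k\le256q\log_2T. \tag{16}$$

Choose $S$ so that $16/(S+8)\le\delta$.

For (b), let $T\ge512^J$ and take the largest power of two $q$ with $256q\le T^{1/J}$. Then $q>T^{1/J}/512$. The bound (8) is at most $8\cdot2^{17J}LR^2/T^2$, and $k\le JT^{1/J}$. This proves Theorem 1.

The lower bounds in Corollary 1 follow from Theorem 2 and from the $\Omega(LR^2/T^2)$ bound for all deterministic first-order methods in sufficiently high dimension (Nemirovski & Yudin (1983)). The upper bounds are obtained as follows.

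- For (a), take $q=512$ and $J=\lfloor k/2^{17}\rfloor$. Then $(256q)^J\le2^k\le T$, and (8) gives $\varepsilon(T,k)\le8\cdot2^{-J}/T$. If $J=0$, use gradient descent, which is Algorithm 1 with $n=1$, $\eta=1/L$ and guess zero.
- The first claim of (b) follows from (a). For the second, apply (16) with $q$ the largest power of two not exceeding $\min\{k/(256\log_2T),\ \log_2T\}$. Then $S\to\infty$ and $q=T^{o(1)}$.
- For (c), apply Theorem 1(a) with $\delta<2-a$. $\square$

## E PROOF OF THEOREM 2

Translate so that $z_1=0$. Let $K=3^k$ and $\rho=R/(8K)$, and let $\mathbf e$ be the first coordinate vector. For a slope $G\in(0,L\rho]$ and a location $\theta\in[0,R]$, define

$$f_\theta(w)=H(\langle\mathbf e,w\rangle-\theta),\qquad H(x)=\begin{cases}Lx^2/2,&|x|\le G/L,\\ G|x|-G^2/(2L),&|x|>G/L.\end{cases}$$

This function is convex and $L$-smooth, and it attains its minimum $0$ at $\theta\mathbf e$. We choose $G$ first and $\theta$ afterwards.

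There are $K$ buffers with entries in $\{0,G\mathbf e,-G\mathbf e\}$. Let $V_i$ be the set of first coordinates of $-\eta\Psi_i$ on these buffers, so that $|V_i|\le K$. Put

$$X_i=\{v+j\eta G:\ v\in V_i,\ j\in\mathbb Z,\ |j|<N\}.$$

These sets do not depend on $\theta$. Call $\theta$ *hidden* if its distance from every $X_i$ is at least $G/L$ and its distance from $X_n$ is at least $\rho$.

Suppose $\theta$ is hidden, and consider step $i$ of some round. If all earlier gradients equal $\pm G\mathbf e$, then the first coordinate of the query lies in $X_i$, so the new gradient also equals $\pm G\mathbf e$. By induction this holds throughout the run. The first coordinate of $w_N$ therefore lies in $X_n$, and

$$f_\theta(w_N)\ge H(\rho)\ge G\rho/2. \tag{17}$$

It remains to choose $G$ so that a hidden $\theta\in[0,R]$ exists.

**Case 1: $\eta L\ge8nK$.** Take $G=LR/(8nK)$. Then $\eta G\ge R$, so $[0,R]$ fits in one period of $v+\eta G\mathbb Z$. The points of $[0,R]$ within distance $a$ of this progression thus have total length at most $2a$. The locations that are not hidden have total length at most

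$$2nK\frac GL+2K\rho=\frac R2<R.$$

A hidden location exists, and (17) gives error at least $LR^2/(128nK^2)$.

**Case 2: $\eta L<8nK$.** Take $G=LR/(64TK^2)$. The sets $X_i$ contain at most $2TK$ points in total. Also $N\eta G<\rho$, so every point of $X_n$ is within distance $\rho$ of $V_n$. The locations that are not hidden have total length at most

$$4TK\frac GL+4K\rho=\frac R{16K}+\frac R2<R.$$

A hidden location exists, and (17) gives error at least $LR^2/(1024TK^3)$.

Since $n\le T$ and $K^3=27^k$, both cases imply the theorem. $\square$

## F PROOF OF THEOREM 3

Set $L=1$. We let the levels grow in size. Write a given integer $\bar S\ge1$ as $S_1+\dots+S_J$, where $S_j=2^{j+2}$ for $j<J$ and $1\le S_J\le2^{J+2}$. Let

$$P_j=\text{LIFT}(P_{j-1},S_j),\qquad b_j=256\cdot2^{S_j},\qquad n_j=b_1\cdots b_j,\qquad n_0=1.$$

By Lemmas 2 and 3, the last query $w$ of $P_J(x_1,0)$ satisfies

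$$f(w)-f^*\le\frac{3R^2}{4^{\bar S}-1}\le\frac{4R^2}{4^{\bar S}}. \tag{18}$$

**Simulation.** We simulate a call $P_j(z,m)$ by a walk that starts and ends at $z$ and visits every query. A *move* adds a predetermined multiple of one vector, which is either $m$ or the gradient at a point already visited. Let $c_j$ bound the number of moves, and let $d_j$ bound the number of moves along $m$. For $P_0$ we may take $c_0=d_0=0$.

For each of the at most $b_j$ calls to $P_{j-1}$, walk from $z$ to the input point of that call, simulate the call, and walk back. By Appendix B, the displacement is a combination of $m$ and fewer than $b_j$ returned gradients. The round trip thus takes at most $2b_j$ moves, of which at most two are along $m$.

The guess passed to a call is a single gradient, except in the first call of each stage and on line 13. In these $S_j+1$ calls, we expand each move along the guess into at most $b_j$ moves, of which at most one is along $m$. We may therefore take

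$$d_j=2b_j+(S_j+1)d_{j-1},\qquad c_j=b_j(c_{j-1}+d_j). \tag{19}$$

**Counting.** Let $\beta_j=256\cdot2^{2^{j+2}}\ge b_j$. For $j\ge2$,

$$3(S_j+1)\le3(2^{j+2}+1)\le2^{2^{j+1}}=\beta_j/\beta_{j-1}.$$

Induction in (19) gives $d_j\le3\beta_j$. For $j\le J$ we have $S_1+\dots+S_{j-1}=2^{j+2}-8$, so $n_{j-1}=256^{j-3}\beta_j$. Dividing the second equation of (19) by $n_j$ and summing gives

$$\frac{c_J}{n_J}=\sum_{j=1}^J\frac{d_j}{n_{j-1}}\le3\sum_{j\ge1}256^{3-j}\le2^{18}.$$

Moreover $n_J=256^J2^{\bar S}$ and $\bar S\ge2^{J+2}-7\ge2^{J-1}$. Hence $c_J\le2^{26}\bar S^82^{\bar S}$.

**Conclusion.** At the top level $m=0$, so every move is a step of the form allowed in the theorem. For $T\ge2^{27}$, take the largest $\bar S$ with $2^{26}\bar S^82^{\bar S}\le T$. Then $\bar S+1\le\log_2T$, and maximality gives

$$2^{\bar S}\ge\frac T{2^{27}(\log_2T)^8}.$$

Stop the walk at the last query $w$ and pad it with zero steps. Inequality (18) gives the claimed bound. For $T<2^{27}$, take all steps to be zero, use $f(x_1)-f^*\le R^2/2$, and enlarge $C$. $\square$
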